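# Greedy Fourier Feature Selection for $L_p$ Regression: A Phase-Charging Analysis with Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully corrective greedy selection builds a sparse predictor by adding the highest-scoring feature and refitting. Since some selections are wrong, it needs more than $k$ features to compete with the best $k$-term model. In 2003, Temlyakov asked whether $O(k)$ features suffice for the trigonometric system in $L_p$. The best known bounds are $O(k\log k)$ for $p>2$ and $O(k^{1/(p-1)}\log k)$ for $1<p<2$. In this article, we determine the exact order for every $1<p<\infty$. For $p\ge2$ the answer is affirmative: $O(k/\eta)$ iterations bring the error within a factor $1+\eta$ of the best $k$-term error. For $1<p<2$ the answer is negative: order $k^{1/(p-1)}$ iterations are sufficient, and they are necessary for any constant approximation factor. The upper bounds follow from a general theorem for uniformly smooth Banach spaces that needs no unconditionality assumption. The lower bound embeds a weighted least-squares problem into $L_p$.

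**Index Terms.** Greedy feature selection, sparse regression, oracle inequality, Fourier features, weak Chebyshev greedy algorithm

## I. Introduction

Choosing a few informative features from a large dictionary is a basic task in statistical learning. Exact subset selection is NP-hard [1], so features are often added one at a time, as in forward regression, matching pursuit and boosting [2], [3]. The loss need not be quadratic. An $L_p$ loss with $p<2$ reduces the influence of outliers, whereas $p>2$ penalizes large errors more heavily. In either case, one wants to know how many greedy selections are needed to match the best $k$-term predictor, with no assumption that the target is sparse.

Early studies concentrated on convergence rates. Donahue et al. [4] analyzed incremental approximation in $L_p$, and Temlyakov [5] introduced the weak Chebyshev greedy algorithm (WCGA), which extends orthogonal matching pursuit (OMP) to Banach spaces. Shalev-Shwartz et al. [3] obtained sparsity bounds for smooth, strongly convex losses, with a logarithmic dependence on the accuracy. Zhang [6] showed that OMP achieves stable recovery in $O(k)$ iterations under restricted isometry, and this result was refined in [7], [8]. Axiotis and Sviridenko [9] obtained sparsity linear in the restricted condition number with a different algorithm.

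The trigonometric system in $L_p$ is the standard test case outside this Euclidean setting. Keeping the $k$ largest Fourier coefficients can lose a factor $k^{|1/2-1/p|}$ [10]. Temlyakov [11, Open Problem 7.1] asked whether the WCGA loses only a constant factor after $O(k)$ iterations. Building on [6] and [12], he later proved that $O(k\log k)$ iterations suffice for $p>2$, and that $O(k^{1/(p-1)}\log k)$ suffice for $1<p<2$ [13]. Dilworth et al. [14] and Garrigós [15] extended the method and obtained sharp results for certain Haar systems.

To our knowledge, two gaps have remained. First, these analyses pay the logarithm of an unconditionality constant, which for the trigonometric system is a power of $k$. Second, it was not known whether the exponent $1/(p-1)$ is a property of the algorithm or of its analysis.

In this work, we close both gaps. For the upper bound, we divide a run into phases in which the excess error halves. Each coefficient of the sparse comparator is charged to the phase in which its feature is selected. This requires only lower estimates on norms, so unconditionality plays no role.

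For the lower bound, we add a small perturbation to a sparse function. The perturbation makes the algorithm select consecutive low frequencies for order $k^{1/(p-1)}$ iterations, during which the sparse part is left untouched.

Section II formulates the problem, and Section III states the algorithm and the theorems. Section IV compares the bounds and gives two consequences, and Section V concludes. The theorems are proved in the appendices.

## II. Problem Statement

Let $X$ be a real Banach space whose modulus of smoothness satisfies
$$
\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\beta u^q,\qquad u>0, \tag{1}
$$
for some $1<q\le2$. Write $q'=q/(q-1)$. For $L_p$, condition (1) holds with $(q,\beta)=(2,(p-1)/2)$ if $p\ge2$, and with $(q,\beta)=(p,1/p)$ if $1<p\le2$ [4].

Every nonzero $y\in X$ has a unique norming functional $F_y$, defined by $\|F_y\|=1$ and $F_y(y)=\|y\|$. In $L_p$,
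$$
F_y(g)=\|y\|_p^{1-p}\int\psi(y)g,\qquad \psi(x)=|x|^{p-1}\operatorname{sgn}x. \tag{2}
$$

A dictionary is a family $\{g_i\}\subset X$ with $\|g_i\|\le1$. The best $k$-term error of $f\in X$ is
$$
\sigma_k(f)=\inf\Big\{\Big\|f-\sum_{i\in S}x_ig_i\Big\|:\ |S|\le k,\ x_i\in\mathbb R\Big\}.
$$

Our main example is $L_p(\mathbb T)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ has normalized Lebesgue measure. Its trigonometric dictionary is
$$
\mathcal T_p=\{1\}\cup\{\nu_p^{-1}\cos n\theta,\ \nu_p^{-1}\sin n\theta:\ n\ge1\},
\qquad \nu_p=\|\cos\|_p\in[2/\pi,1].
$$
We write $\hat y(n)=\int y(\theta)e^{-in\theta}$. The goal is to find the number of greedy iterations that guarantees error $O(\sigma_k(f))$ for every $f$.

## III. Chebyshev Greedy Method: Selecting Near-Best Features

### A. Dictionary Condition

An element $h=\sum_{i\in S}x_ig_i$ is called *$(V,r,D)$-incoherent* if
$$
\sum_{i\in A}|x_i|\le V|A|^r\,\|h-G\| \tag{3}
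$$
whenever $|S\cup\Lambda|\le D$, $G\in\operatorname{span}\{g_i:i\in\Lambda\}$ and $A\subseteq S\setminus\Lambda$. This is the $\ell_1$ incoherence property A3 of [13], written in the form that we use.

### B. Selection Algorithm

**Algorithm 1 (WCGA [5]).** The inputs are $f$, a dictionary and a parameter $\tau\in(0,1]$. Set $\Lambda_0=\emptyset$, $G_0=0$ and $f_0=f$. For $t=0,1,\dots$:

1. If $f_t=0$, stop and set all later residuals to zero.
2. Choose $i$ with $|F_{f_t}(g_i)|\ge\tau\sup_j|F_{f_t}(g_j)|$, and set $\Lambda_{t+1}=\Lambda_t\cup\{i\}$.
3. Let $G_{t+1}$ be a best approximation of $f$ from $\operatorname{span}\{g_j:j\in\Lambda_{t+1}\}$, and set $f_{t+1}=f-G_{t+1}$.

### C. Performance Guarantees

Throughout, $k\ge1$. The upper bounds hold for every run of Algorithm 1.

**Theorem 1 (General Dictionaries).** *Assume (1). Let $h$ be $(V,r,D)$-incoherent with at most $k$ terms, where $rq'\ge1$, and let $0<\eta\le1$. Then every $f\in X$ satisfies $\|f_m\|\le(1+\eta)\|f-h\|$, provided that $k+m\le D$ and*
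$$
m\ge2\Big(\frac{4\beta}{\eta}\Big)^{q'-1}\Big(\frac{32V}{\tau}\Big)^{q'}k^{rq'}. \tag{4}
$$

Appendix A contains the proof. The corresponding result of [13] also assumes unconditionality with a constant $U$, and it requires order $V^{q'}k^{rq'}\log(U+1)$ iterations.

**Theorem 2 (Trigonometric Dictionary, Upper Bound).** *Let $1<p<\infty$ and $0<\eta\le1$. For the dictionary $\mathcal T_p$, every $f\in L_p(\mathbb T)$ satisfies*
$$
\|f_m\|_p\le(1+\eta)\,\sigma_k(f),
$$
*provided that*
$$
m\ge\begin{cases}
2^{14}(p-1)\,\tau^{-2}\,k/\eta, & p\ge2,\\[2pt]
C(p,\tau)\,(k/\eta)^{1/(p-1)}, & 1<p<2.
\end{cases}
$$

Theorem 2 is derived in Appendix B. For $p\ge2$, its order in $k$ is optimal, because a polynomial with exactly $k$ terms cannot be reproduced in fewer than $k$ iterations. The next theorem gives optimality for $p<2$.

**Theorem 3 (Trigonometric Dictionary, Lower Bound).** *Let $1<p<2$ and $L\ge1$. There are $c>0$ and $k_0$, depending only on $p$ and $L$, with the following property. For every $k\ge k_0$, there is a bounded function $f$ for which Algorithm 1 with dictionary $\mathcal T_p$ and $\tau=1$ satisfies*
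$$
\|f_m\|_p>L\,\sigma_k(f)\qquad\text{for all } m\le c\,k^{1/(p-1)}.
$$

The construction is presented in Appendix C.

**Remark 1.** A run with $\tau=1$ is admissible for every $\tau\le1$. Hence, for every fixed $\tau$ and every fixed approximation factor greater than one, the worst-case number of iterations has order
$$
k^{\max\{1,\,1/(p-1)\}}.
$$
In particular, $O(k)$ iterations suffice if and only if $p\ge2$.

### D. Questions on Tighter Bounds

Our results concern the order in $k$. We do not claim that the dependence on $p$, $\tau$ or $\eta$ is optimal. Also, the target in Theorem 3 is close to a sparse function but is not itself sparse. Exactly sparse targets might admit a smaller bound when $p<2$.

## IV. Results

### A. Comparison with Earlier Guarantees

Table I compares the numbers of iterations that guarantee a constant approximation factor for $\mathcal T_p$.

**Table I. Iteration bounds for fixed $p$ and $\tau$**

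| Range | Earlier upper bound [13] | Trivial lower bound | This work |
|---|---|---|---|
| $2<p<\infty$ | $O(k\log k)$ | $k$ | $\Theta(k)$ |
| $1<p<2$ | $O(k^{1/(p-1)}\log k)$ | $k$ | $\Theta(k^{1/(p-1)})$ |

### B. Dimension-Free Bounds for Multivariate Features

Consider the dictionary on $\mathbb T^d$ formed by $1$, $\nu_p^{-1}\cos\langle n,\theta\rangle$ and $\nu_p^{-1}\sin\langle n,\theta\rangle$, with one frequency from each pair $\pm n\ne0$. Appendix B uses only the Hausdorff–Young inequality, whose constant is one in every dimension. Theorem 2 therefore holds for this dictionary with the same constants.

### C. Finite-Sample Regression

Let $2<p<\infty$ and $\|y\|_{p,n}=(n^{-1}\sum_{i\le n}|y_i|^p)^{1/p}$. Let $\Phi$ be a design matrix with $n$ rows whose columns have $\|\cdot\|_{p,n}$-norm at most one. Suppose that $\|\Phi v\|_{2,n}^2\ge\alpha\|v\|_2^2$ for every $(k+m)$-sparse $v$.

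The Cauchy–Schwarz inequality and $\|\cdot\|_{2,n}\le\|\cdot\|_{p,n}$ give (3) with $V=\alpha^{-1/2}$ and $r=1/2$. By Theorem 1, for every response vector $y$,
$$
\|y-G_m\|_{p,n}\le(1+\eta)\min_{\|x\|_0\le k}\|y-\Phi x\|_{p,n}
\qquad\text{if } m\ge\frac{2^{12}(p-1)k}{\eta\tau^2\alpha}.
$$
No upper restricted-eigenvalue assumption is needed.

## V. Conclusion

We have determined how many Fourier features fully corrective greedy selection needs to compete with the best $k$-term model in $L_p$. A constant-factor enlargement of the model is enough for $p\ge2$. For $1<p<2$, the necessary and sufficient size is of order $k^{1/(p-1)}$. Natural next steps are the exactly sparse case for $p<2$ and modified selection rules that avoid the lower bound.

## Appendix A. Proof of Theorem 1

We begin with the standard one-step estimate for the WCGA [5], [13]. Put
$$
\varepsilon=\|f-h\|,\qquad \Delta_t=\|f_t\|-\varepsilon,\qquad
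U_t=\sum_{i\in S\setminus\Lambda_t}|x_i|,\qquad c_0=\frac{\tau^{q'}}{2(4\beta)^{q'-1}}.
$$
Both $\Delta_t$ and $U_t$ are nonincreasing.

**Lemma 1.** *If $\Delta_t>0$, then $U_t>0$ and $\Delta_t-\Delta_{t+1}\ge c_0\|f_t\|(\Delta_t/U_t)^{q'}$.*

*Proof.* Let $F=F_{f_t}$ and $\lambda=\sup_j|F(g_j)|$. Since $G_t$ is a best approximation, $F$ vanishes on the selected features. Thus $F(f)=\|f_t\|$, and
$$
\Delta_t\le F(h)\le\lambda U_t.
$$
Let $g$ be the next selected feature, with its sign chosen so that $F(g)\ge\tau\lambda$. For $u>0$, we have $\big\|f_t+u\|f_t\|g\big\|\ge\|f_t\|(1+u\tau\lambda)$. Together with (1), this gives
$$
\|f_{t+1}\|\le\big\|f_t-u\|f_t\|g\big\|\le\|f_t\|(1-u\tau\lambda+2\beta u^q).
$$
Taking $u=(\tau\lambda/(4\beta))^{q'-1}$ yields $\|f_{t+1}\|\le\|f_t\|(1-c_0\lambda^{q'})$. $\square$

*Proof of Theorem 1.* Suppose that $\|f_m\|>(1+\eta)\varepsilon$. Then $\Delta_t>\eta\varepsilon\ge0$ for all $t\le m$.

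*a) Phases.* Set $t_0=0$. Given $t_l<m$, let $t_{l+1}$ be the first $t\in(t_l,m)$ with $\Delta_t\le\Delta_{t_l}/2$. If there is no such $t$, set $t_{l+1}=m$ and call this last index $l_*$. Write
$$
d_l=\Delta_{t_l},\qquad e_l=\|f_{t_l}\|,\qquad n_l=t_{l+1}-t_l.
$$
For $l\le j\le l_*$,
$$
d_j\le2^{-(j-l)}d_l,\qquad e_j\le e_l,\qquad e_j=d_j+\varepsilon\le2d_j/\eta. \tag{5}
$$

For $t_l\le t<t_{l+1}$, we have $\Delta_t\ge d_l/2$, $\|f_t\|\ge e_l/2$ and $U_t\le U_{t_l}$. The total decrease of $\Delta_t$ over these steps is at most $d_l$, since $\Delta_m>0$. Lemma 1 therefore gives
$$
n_l\le\frac{2^{q'+1}}{c_0}\left(\frac{U_{t_l}}{e_l^{1/q'}d_l^{1/q}}\right)^{q'}. \tag{6}
$$

*b) Charging the coefficients.* Define
$$
A_j=S\cap(\Lambda_{t_{j+1}}\setminus\Lambda_{t_j})\quad(j<l_*),\qquad A_{l_*}=S\setminus\Lambda_{t_{l_*}}.
$$
These sets are disjoint, and $S\setminus\Lambda_{t_l}=\bigcup_{j\ge l}A_j$. No index in $A_j$ has been selected at time $t_j$. Applying (3) at that time gives
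$$
\sum_{i\in A_j}|x_i|\le V|A_j|^r\|h-G_{t_j}\|\le V|A_j|^r(e_j+\varepsilon)\le2Ve_j|A_j|^r.
$$
Summing over $j\ge l$ and using (5), we obtain
$$
\frac{U_{t_l}}{e_l^{1/q'}d_l^{1/q}}
\le2V\sum_{j\ge l}\Big(\frac{e_j}{d_l}\Big)^{1/q}|A_j|^r
\le2V\Big(\frac2\eta\Big)^{1/q}\sum_{j\ge l}2^{-(j-l)/q}|A_j|^r. \tag{7}
$$

*c) Summation.* The kernel $(2^{-i/q})_{i\ge0}$ has sum less than $4$. Moreover, $\sum_j|A_j|^{rq'}\le k^{rq'}$, because $rq'\ge1$ and $\sum_j|A_j|\le k$. By (6), (7) and Young's convolution inequality in $\ell_{q'}$,
$$
m=\sum_ln_l<\frac{2^{q'+1}}{c_0}(2V)^{q'}\Big(\frac2\eta\Big)^{q'-1}4^{q'}k^{rq'}.
$$
The right-hand side equals the bound in (4), a contradiction. $\square$

## Appendix B. Proof of Theorem 2

Let $q=\min\{p,2\}$, and let $y=\sum_i c_ig_i$ be a trigonometric polynomial. Assign frequency $n$ to $\cos n\theta$, frequency $-n$ to $\sin n\theta$, and frequency $0$ to the constant. This assignment $i\mapsto n_i$ is injective, and $|c_i|\le2|\hat y(n_i)|$. By the Hölder and Hausdorff–Young inequalities, every finite index set $A$ satisfies
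$$
\sum_{i\in A}|c_i|\le2|A|^{1/q}\|\hat y\|_{\ell_{q'}}\le2|A|^{1/q}\|y\|_q\le2|A|^{1/q}\|y\|_p.
$$
In (3), the coefficients of $y=h-G$ on $A$ are those of $h$. Hence every $k$-term $h$ is $(2,1/q,D)$-incoherent for every $D$. Here $rq'=1/(q-1)\ge1$.

Substituting these parameters and the values of $\beta$ from Section II into (4) gives the stated iteration bounds. They do not depend on $h$, so we may take the infimum over $h$. $\square$

## Appendix C. Proof of Theorem 3

Fix $1<p<2$ and set $s=(2-p)/p\in(0,1)$. Unless stated otherwise, constants in this appendix depend only on $p$. We first prove two lemmas. One makes the $L_p$ score linear after averaging, and the other describes a weighted least-squares problem.

**Lemma 2.** *Let $\xi$ have density proportional to $(1-x^2)^{(1-p)/2}$ on $(-1,1)$. There is $\kappa>0$ such that*
$$
\mathbb E\,\psi(u+B\xi)=\kappa B^{p-2}u\qquad\text{whenever } B>0,\ |u|\le B.
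$$

*Proof.* We use the classical identity of Pólya and Szegő [16]: for $0<a<1$ and $|u|<1$,
$$
\int_{-1}^1(1-x^2)^{(a-1)/2}|x-u|^{-a}\,dx=\frac{\pi}{\cos(\pi a/2)}.
$$
With $a=2-p$, it shows that $(p-1)\mathbb E|u+\xi|^{p-2}$ equals a positive constant $\kappa$ on $(-1,1)$. Integrating in $u$ and using $\mathbb E\psi(\xi)=0$ proves the case $B=1$. The general case follows by scaling. $\square$

For an integer $N\ge1$, define
$$
w(\theta)=|1-e^{i\theta}|^{2s}+N^{-2s},\qquad R_0(\theta)=\sum_na_ne^{in\theta},
$$
where $a_0=2$, $a_n=|n|^{-s}$ for $1\le|n|\le N$, and $a_n=0$ otherwise. On $[-\pi,\pi]$, we have $w\asymp(|\theta|+1/N)^{2s}$.

For $0\le m\le N$, let $I_m=\{n\in\mathbb Z:|n|<m\}$. Since $w>0$, there is a unique polynomial $P_m$ with spectrum in $I_m$ such that
$$
R_m=R_0-wP_m
$$
has zero Fourier coefficients on $I_m$. By uniqueness, $P_m$ is real and even.

**Lemma 3.** *There are $c_1\in(0,1]$ and $C_1$ such that:*

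1. *For $1\le m\le N$, the sequence $\hat R_m(n)$, $n\ge m$, is positive and strictly decreasing to zero.*
2. *For $0\le m\le N$, we have $\hat R_m(m)\ge c_1$.*
3. *For $0\le m\le N$, we have $|R_m|/w\le C_1w^{-1/(2-p)}$ on $\mathbb T$.*

*Proof.* Write
$$
(1-z)^s=1-\sum_{j\ge1}b_jz^j,\qquad(1-z)^{-s}=\sum_{j\ge0}u_jz^j.
$$
These binomial coefficients satisfy $0<b_j\le Cj^{-1-s}$ and $0<u_j\le C(j+1)^{s-1}$.

The Fourier coefficients of $|1-e^{i\theta}|^{2s}$ are summable and equal
$$
\frac{(-1)^j\,\Gamma(2s+1)}{\Gamma(s+1+j)\,\Gamma(s+1-j)}.
$$
For $j\ne0$, denote this value by $-J_j$. Then $J_{-j}=J_j$, $J_1>0$, and $J_{j+1}/J_j=(j-s)/(j+1+s)$ for $j\ge1$. Thus $J_j$ is positive and strictly decreasing for $j\ge1$. Since $|1-e^{i\theta}|^{2s}$ vanishes at zero, multiplication by $w$ acts on coefficient sequences as
$$
(Wc)_n=\sum_{j\ne0}J_j(c_n-c_{n-j})+N^{-2s}c_n.
$$

This formula makes sense for every bounded sequence, and it yields a maximum principle. If $I$ is finite, $c\ge0$ outside $I$ and $Wc\ge0$ on $I$, then $c\ge0$ everywhere. Indeed, $Wc$ would be negative at a negative minimum. Consequently, for $y\ge0$, the solution of $Wc=y$ on $I$ that vanishes outside $I$ is nonnegative and increases with both $y$ and $I$.

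*a) Monotonicity.* Let $m\ge1$, and let $c$ be the coefficient sequence of $P_m$. It solves $Wc=a$ on $I_m$, so it is nonnegative and nonzero. For $n\ge m$,
$$
\hat R_m(n)=a_n+\sum_{j\in I_m}J_{n-j}c_j. \tag{8}
$$
This proves the first claim.

*b) The boundary coefficient.* The case $m=0$ is immediate, so let $m\ge1$. Let $v^{(l)}$ be supported on $\{-l,\dots,-1\}$ and solve $Wv^{(l)}=1$ there, with $v^{(0)}=0$. Put
$$
\phi_l=1-(Wv^{(l)})_0=1+\sum_{j<0}J_jv^{(l)}_j.
$$
By the maximum principle, $\phi_l$ is nondecreasing. Since $a_n\ge m^{-s}$ for $|n|\le m$, translation and (8) give
$$
\hat R_m(m)\ge m^{-s}\phi_{2m-1}. \tag{9}
$$

Let $E_l$ be the maximum of $2\sum_jv_j-\langle v,Wv\rangle$ over real sequences supported on $l$ consecutive integers. It is attained at $v^{(l)}$. If $e$ is supported on $\{-l,\dots,0\}$, the objective at $v^{(l)}+e$ equals
$$
E_l+2\phi_le_0-\langle e,We\rangle.
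$$
As in Szegő's classical argument,
$$
\langle e,We\rangle\ge\int\Big|(1-e^{-i\theta})^s\sum_{j\le0}e_je^{ij\theta}\Big|^2\ge e_0^2,
$$
because the function inside the modulus has zeroth Fourier coefficient $e_0$. Hence $E_{l+1}\le E_l+\phi_l^2$, and so $E_l\le l\phi_l^2$.

For a lower bound on $E_{2m-1}$, take $v_j=(1-|j|/m)_+$. Its sum is $m$. Its Fourier series is the Fejér kernel, which is at most $C\min\{m,1/(m\theta^2)\}$. Since $m\le N$, integration gives $\langle v,Wv\rangle\le Cm^{1-2s}$. Optimizing over multiples of $v$ yields $E_{2m-1}\ge m^{1+2s}/C$. Thus $\phi_{2m-1}\ge m^s/C$, and (9) proves the second claim.

*c) The pointwise bound.* We first show that
$$
\hat R_m(m+i)\le C(i+1)^{-s},\qquad i\ge0. \tag{10}
$$
This is clear for $m=0$. For $m\ge1$, we compare $c$ with the Wiener–Hopf solution on a half-line. Define
$$
y_j=\mathbf 1_{I_m}(j)\sum_{n\in I_m,\ n\le j}u_{j-n}a_n,\qquad
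\bar c_n=\sum_{j\ge n}u_{j-n}y_j.
$$
The sequence $\bar c$ is bounded, nonnegative and zero for $n\ge m$. The operator $W_0=W-N^{-2s}$ has symbol $(1-z)^s(1-z^{-1})^s$, so
$$
(W_0\bar c)_n=y_n-\sum_{j\ge1}b_jy_{n-j}. \tag{11}
$$
On $I_m$, this equals $a_n$. Therefore $W\bar c\ge a$ on $I_m$, and the maximum principle gives $c\le\bar c$. For $n=m+i$, equation (11) now yields
$$
\sum_{j\in I_m}J_{n-j}c_j\le-(W_0\bar c)_n=\sum_{j\in I_m}b_{n-j}y_j.
$$

We split the last sum at $j=m/2$.

- For $j\ge m/2$, we have $y_j\le C$. Indeed, splitting its defining sum at $j/2$ bounds the two parts by $Cm^{-s}m^s$ and $Cm^{s-1}m^{1-s}$. These indices contribute at most $C\sum_{l>i}b_l\le C(i+1)^{-s}$.
- For $j<m/2$, we have $b_{n-j}\le C(m+i)^{-1-s}$. Also, $\sum_jy_j\le Cm^sm^{1-s}=Cm$. These indices contribute at most $C(m+i)^{-s}$.

Since $a_{m+i}\le(i+1)^{-s}$, equation (8) proves (10).

Now let $0<|\theta|\le\pi$. In the cosine series of $R_m$, the terms with $i<1/|\theta|$ contribute at most $C|\theta|^{s-1}$ by (10). The remaining coefficients decrease to zero, so summation by parts gives the same bound for the tail. Since all coefficients are nonnegative, we also have
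$$
|R_m(\theta)|\le R_m(0)=R_0(0)-N^{-2s}P_m(0)\le CN^{1-s}.
$$
Thus $|R_m|/w\le C(|\theta|+1/N)^{-1-s}$. The third claim follows from $1+s=2/p=2s/(2-p)$. $\square$

*Proof of Theorem 3.* Let $N\ge1$ and $K\ge2$ be integers, let $M\ge1$, and put $H=M(NK)^{1/p}$. These parameters are chosen in step e).

*a) The target function.* Define
$$
r_m=R_m/w=r_0-P_m,\qquad B_0=C_1w^{-1/(2-p)}.
$$
Let $B(\theta)>0$ solve
$$
\Big(1-\frac1K\Big)B^{p-2}+\frac1K\tilde B^{p-2}=\frac12B_0^{p-2},
\qquad\tilde B=\max\{H,B\}. \tag{12}
$$
The left-hand side is continuous and strictly decreasing in $B$, and it lies between $B^{p-2}/2$ and $B^{p-2}$. Hence $B$ is well defined and continuous, with $B_0\le B\le2^{1/(2-p)}B_0$. In particular, $B\asymp(|\theta|+1/N)^{-2/p}$, and
$$
|r_m|\le B\le\tilde B,\qquad\int B^p\le CN,\qquad\int B^{p-1}\le C. \tag{13}
$$
The last estimate uses $2(p-1)/p<1$.

Fix a $2\pi$-periodic function $\Xi$ with values in $[-1,1]$ whose distribution is that of $\xi$. Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. For a large integer $Q$, divide $\mathbb T$ into the cells $[2\pi l/Q,2\pi(l+1)/Q)$. Call the first $1/K$ of each cell its *window*. Define
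$$
Z(\theta)=\begin{cases}
\tilde B(\theta)\,\Xi(KQ\theta),&\theta\text{ in a window},\\
B(\theta)\,\xi_l,&\theta\text{ in the rest of cell }l,
\end{cases}
\qquad f=r_0+Z.
$$
All limits below are taken as $Q\to\infty$, with $N$, $K$ and $M$ fixed.

*b) Averaging.* For every fixed continuous function $T(\theta,z)$, almost surely
$$
\int T(\theta,Z)\to\int\Big[\Big(1-\frac1K\Big)\mathbb E\,T(\theta,B\xi)+\frac1K\,\mathbb E\,T(\theta,\tilde B\xi)\Big]. \tag{14}
$$
To verify this, freeze the first argument of $T$, together with $B$ and $\tilde B$, at the left endpoint of each cell. The error is $o(1)$ by uniform continuity. The windows then give a Riemann sum. The other parts give a sum of $Q$ independent terms of size $O(1/Q)$, whose expectation is also a Riemann sum. Hoeffding's inequality and the Borel–Cantelli lemma complete the argument.

Put $\Psi_m=\psi(r_m+Z)=\psi(f-P_m)$ and $\kappa_1=\kappa C_1^{p-2}/2$. By Lemma 2 and (12)–(14), almost surely
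$$
\hat\Psi_m(n)\to\kappa_1\hat R_m(n)\qquad\text{for each fixed }n. \tag{15}
$$

We also need a bound that is uniform in $n$:
$$
\limsup_{Q\to\infty}\ \sup_n\big|\hat\Psi_m(n)-\kappa_1\hat R_m(n)\big|
\le\delta:=C_2\,\frac{H^{p-1}+1}{K}. \tag{16}
$$
Let $D_m=\kappa B^{p-2}r_m$. We divide $\Psi_m-\kappa_1R_m$ into three parts.

- By (12), we have $|D_m-\kappa_1R_m|\le\kappa B^{p-1}/K$. Its integral is at most $C/K$ by (13).
- On the windows, $|\Psi_m-D_m|\le C(H^{p-1}+B^{p-1})$. Its integral there is at most $C(H^{p-1}+1)/K+o(1)$.
- Outside the windows, freeze $r_m$ and $B$ in each cell. Up to a uniform error $o(1)$, the function $\Psi_m-D_m$ becomes a step function with independent, uniformly bounded values $\zeta_l$. These values are centered by Lemma 2.

The $n$th Fourier coefficient of this step function has modulus at most
$$
Q^{-1}\Big|\sum_l\zeta_le^{-2\pi inl/Q}\Big|.
$$
This expression depends only on $n$ modulo $Q$. Hoeffding's inequality, a union bound over the $Q$ residues and the Borel–Cantelli lemma show that its maximum tends to zero almost surely. This proves (16).

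*c) Refitting.* For $0\le m\le N$, let $\mathcal V_m=\operatorname{span}\{\cos n\theta:0\le n<m\}$, and let $G_m^*$ be the best approximation of $f$ from $\mathcal V_m$. Consider the convex functions
$$
\mathcal L_Q(G)=\|f-P_m-G\|_p^p,\qquad G\in\mathcal V_m.
$$
By (14), they converge almost surely on a countable dense set to
$$
\mathcal L(G)=\int\Big[\Big(1-\frac1K\Big)\mathbb E|r_m-G+B\xi|^p+\frac1K\,\mathbb E|r_m-G+\tilde B\xi|^p\Big].
$$
For finite convex functions on a finite-dimensional space, convergence on a dense set implies uniform convergence on compact sets [17, Theorem 10.8].

The function $\mathcal L$ is strictly convex. By Lemma 2 and (12), its derivative at zero in a direction $g\in\mathcal V_m$ is $-p\kappa_1\int R_mg=0$. Thus zero is its unique minimizer, and the minimizers of $\mathcal L_Q$ tend to zero. It follows that $G_m^*\to P_m$ uniformly.

Since $\psi$ is uniformly continuous, (15) and (16) also hold with $\psi(f-G_m^*)$ in place of $\Psi_m$. Moreover, symmetry and convexity give $\mathbb E|u+\tilde B\xi|^p\ge H^p\mathbb E|\xi|^p$ for every $u$. Therefore
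$$
\lim_{Q\to\infty}\|f-G_N^*\|_p\ge MN^{1/p}\|\Xi\|_p. \tag{17}
$$
Fix a realization of $(\xi_l)$ for which all these conclusions hold.

*d) The greedy trajectory.* Assume that
$$
\delta\le\kappa_1c_1/4. \tag{18}
$$
We show by induction that, for large $Q$, the features selected in the first $m\le N$ iterations span $\mathcal V_m$. Suppose this holds for some $m<N$. By (2), the next feature maximizes the score $|\int\psi(f-G_m^*)g|$ over $g\in\mathcal T_p$.

Choose $n_0\ge N$ such that $\hat R_m(n)\le c_1/4$ for all $m\le N$ and $n>n_0$. By (16) and (18), all features with frequency above $n_0$ have score at most $\kappa_1c_1/(2\nu_p)+o(1)$.

The finitely many remaining scores converge by (15). Sine scores tend to zero, cosine scores tend to $\kappa_1\hat R_m(n)/\nu_p$, and the score of the constant tends to $\kappa_1\hat R_m(0)$.

For $m=0$, the constant is the unique maximizer, because $2>\pi/2\ge1/\nu_p$. For $m\ge1$, the first two claims of Lemma 3 show that $\nu_p^{-1}\cos m\theta$ is the unique maximizer. This completes the induction, and hence $f_N=f-G_N^*$.

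*e) The sparse comparator.* Let $Y(\omega)=H\Xi(K\omega)$ for $0\le\omega<2\pi/K$, and let $Y=0$ on the rest of $\mathbb T$. Then
$$
\|Y\|_p=MN^{1/p}\|\Xi\|_p.
$$
Since $|f(\theta)-Y(Q\theta)|\le2B(\theta)$, estimate (13) gives
$$
\|f-Y(Q\,\cdot)\|_p\le C_3N^{1/p}. \tag{19}
$$

There is an integer $d=d(p,L)$ such that the Fejér mean $Y_*$ of $Y$ of order $dK$ satisfies
$$
\|Y-Y_*\|_p\le\|Y\|_p/(4L). \tag{20}
$$
To see this, use continuity of translation for $\Xi\mathbf 1_{[0,2\pi)}$ in $L_p(\mathbb R)$. It gives $t_0\in(0,1)$, independent of $K$ and $H$, such that $\|Y(\cdot-t)-Y\|_p\le\|Y\|_p/(8L)$ for $|t|\le t_0/K$. Outside this interval, the Fejér kernel has mass at most $C/(dt_0)$. Taking $d$ large proves (20).

We now choose the parameters in the following order.

1. Take $M=M(p,L)$ so large that $C_3\le M\|\Xi\|_p/(4L)$.
2. Set $K=\lfloor k/(2d)\rfloor$.
3. Set $N=\lfloor c_2K^{1/(p-1)}\rfloor$, with $c_2=c_2(p,L)>0$ small.

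Since
$$
H^{p-1}/K=M^{p-1}N^{(p-1)/p}K^{-1/p}\le M^{p-1}c_2^{(p-1)/p},
$$
a sufficiently small $c_2$ ensures (18) for all large $k$.

The polynomial $Y_*(Q\,\cdot)$ has at most $2dK\le k$ terms. Thus (19) and (20) give $\sigma_k(f)\le\|Y\|_p/(2L)$. For large $Q$, step d) and (17) give
$$
\|f_N\|_p>\|Y\|_p/2\ge L\sigma_k(f).
$$
Residual norms are nonincreasing, and $N\ge c(p,L)\,k^{1/(p-1)}$ for large $k$. The theorem follows. $\square$
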